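# Convergence of under-relaxed matrix splitting methods for solvable nonexpansive absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract** The relaxed-based matrix splitting (RMS) method for the absolute value equations (AVEs) $Ax-B|x|=b$ uses a splitting $A=Q-R$ and a relaxation parameter $\tau$. Song and Song proved its convergence under the condition $\|Q^{-1}R\|_2+\|Q^{-1}B\|_2<1$. We show that, for small $\tau$, it is enough to have $\rho(Q^{-1}R)<1$ and $\|A^{-1}B\|\le1$ in some absolute norm, or a weaker nonexpansiveness condition. There is then a threshold $\tau^*>0$ such that, for $0<\tau\le\tau^*$, the method converges R-linearly for every solvable right-hand side and all initial vectors. The solution need not be unique. The threshold depends only on the matrices, but it is not computed explicitly. Parameters that tend to zero and have an infinite sum give convergence without knowledge of it. Under an additional frequency condition in the spectral norm, we obtain an explicit interval for $\tau$, which contains the known one.

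**Keywords** Absolute value equations · Relaxed-based matrix splitting method · Nonexpansive map · Linear complementarity problem · Convergence

**Mathematics Subject Classification** 65F10 · 65H10 · 47H09 · 90C33

## 1 Introduction

This paper is concerned with the absolute value equations (AVEs)

$$Ax-B|x|=b,\tag{1}$$

where $A,B\in\mathbb R^{n\times n}$, $B\ne0$, $b\in\mathbb R^n$, and $|x|$ is taken componentwise. These equations go back to Rohn (2004) and are closely related to the linear complementarity problem (LCP) (Mangasarian and Meyer 2006).

Song and Song (2023) introduced the relaxed-based matrix splitting (RMS) method, which is built on a splitting $A=Q-R$ and a parameter $\tau>0$. It includes the SOR-like method (Ke and Ma 2017), the fixed point iteration (Ke 2020) and the Newton-based matrix splitting method (Zhou et al. 2021). With $\mu=\|Q^{-1}R\|_2$ and $\nu=\|Q^{-1}B\|_2$, their main result (Theorem 4 there) gives convergence if

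$$\mu+\nu<1,\qquad 0<\tau<\frac{2(1-\mu)}{1-\mu+\nu}.\tag{2}$$

More general schemes were studied by Li and Chen (2023) and Li et al. (2023). Their analyses also compare the iteration with a nonnegative $2\times2$ matrix, and their conditions force a unique solution for every $b$. For the RMS method, Li et al. (2023, Corollary 2) recover the conditions of Song and Song.

The critical case $\|A^{-1}\|_2=1$, $B=I$ was treated by Chen et al. (2023) with Douglas–Rachford methods, in which each linear system is solved exactly or up to a tested tolerance. For convex-concave saddle-point problems, Bredies and Sun (2015) avoid such a test by using suitable symmetric preconditioners. To our knowledge, no earlier result covers the critical case with one step of an arbitrary convergent splitting.

In this paper, we prove the following results.

- Suppose that $\rho(Q^{-1}R)<1$ and that $\|A^{-1}B\|\le1$ in some absolute norm, or more generally that condition (4) below holds. Then, for all sufficiently small $\tau$, the RMS method converges R-linearly whenever (1) is solvable (Theorem 8 and Corollary 9). The threshold for $\tau$ is not explicit, but it is independent of $b$ and of the initial vectors.
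- This covers every solvable monotone LCP (Corollary 11). When $A^{-1}B\ge0$, condition (4) is also necessary for convergence with all convergent splittings (Corollary 10).
- If a quantity $\kappa$ defined in (12) is finite, the method converges for every solvable $b$ on an explicit interval of $\tau$ that contains the interval in (2) (Theorem 12). Finiteness holds, for instance, when $\rho(Q^{-1}R)<1$ and $\|A^{-1}B\|_2<1$.

The idea that a small outer step lets an inexact inner solver keep up is well known; see, e.g., Hong and Luo (2017). The difficulty here is that the outer map is only nonexpansive, in a norm that need not be Euclidean, and that its error bound holds only near the solution set. We overcome this by a rescaling argument, similar to the fluid limits of queueing theory (Dai 1995), together with a theorem of Kohlberg (1980). Related perturbation estimates for piecewise constant subgradient flows were given by Sharifnassab et al. (2018).

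Section 2 collects notation and known lemmas. Section 3 recalls and reformulates the RMS method. Its convergence is analyzed in Sect. 4. Sections 5 and 6 contain examples and conclusions.

## 2 Preliminaries

We write $\rho(\cdot)$ for the spectral radius and $\|\cdot\|_2$ for the Euclidean and spectral norms. Every matrix norm is induced by the corresponding vector norm. A *signature matrix* is a diagonal matrix with diagonal entries $\pm1$. A norm is *absolute* if $\|Sv\|=\|v\|$ for all vectors $v$ and signature matrices $S$. A splitting $A=Q-R$, with $Q$ nonsingular, is *convergent* if $\rho(Q^{-1}R)<1$. A map is *nonexpansive* if it is 1-Lipschitz.

The following three lemmas hold for any norm on $\mathbb R^n$.

**Lemma 1** (Hoffman 1952) *Let $E\in\mathbb R^{n\times n}$ and let $S$ be a signature matrix. There is $H>0$ such that, whenever $P=\{v:Ev=d,\ Sv\ge0\}$ is nonempty, $\operatorname{dist}(u,P)\le H\|Eu-d\|$ for all $u$ with $Su\ge0$.*

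**Lemma 2** (Kohlberg 1980) *Let $\Psi:\mathbb R^n\to\mathbb R^n$ be nonexpansive and piecewise affine, with finitely many polyhedral pieces. Then there are $a,w\in\mathbb R^n$ such that $\Psi(a+tw)=a+(t+1)w$ for all $t\ge0$.*

**Lemma 3** (Baillon and Bruck 1996; Cominetti et al. 2014) *Let $\Psi:\mathbb R^n\to\mathbb R^n$ be nonexpansive with a fixed point $z$, and let $v^{k+1}=(1-\alpha)v^k+\alpha\Psi(v^k)$ with $0<\alpha<1$. Then*

$$\|v^m-\Psi(v^m)\|\le\frac{2\|v^0-z\|}{\sqrt{\pi m\alpha(1-\alpha)}},\qquad m\ge1.$$

## 3 Relaxed-based matrix splitting method

We allow the parameter to vary from step to step and consider

$$\begin{cases}x^{k+1}=Q^{-1}(Rx^k+By^k+b),\\ y^{k+1}=(1-\tau_k)y^k+\tau_k|x^{k+1}|,\end{cases}\qquad k=0,1,2,\ldots\tag{3}$$

The method of Song and Song (2023) is the case $\tau_k\equiv\tau$. For a convergent splitting, $A$ is nonsingular, and we put

$$M=Q^{-1}R,\qquad N=Q^{-1}B,\qquad C=A^{-1}B,\qquad c=A^{-1}b.$$

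We call the AVEs (1) *nonexpansive* if there are a norm $\|\cdot\|$ and a number $h\in(0,1]$ such that

$$\|(1-h)I+hCS\|\le1\quad\text{for every signature matrix }S.\tag{4}$$

This condition does not involve the splitting. It holds with $h=1$ if $\|C\|\le1$ in an absolute norm. In particular, $\mu+\nu\le1$ implies both $\rho(M)<1$ and (4), because then $\mu<1$ and $\|C\|_2=\|(I-M)^{-1}N\|_2\le\nu/(1-\mu)\le1$.

Define

$$F(u)=u-C|u|,\qquad f_c(u)=c-F(u).$$

The solutions of (1) are the zeros of $f_c$. Let $u^k=Cy^k+c$, which is the exact solution of $Au=By^k+b$, and let $w^k=x^{k+1}-u^k$. The first equation in (3) reads $x^{k+1}-u^k=M(x^k-u^k)$. Hence,

$$\begin{cases}u^{k+1}=u^k+\tau_k\big(f_c(u^k)+e^k\big),\quad e^k=C\big(|u^k+w^k|-|u^k|\big),\\ w^{k+1}=M\big(w^k-(u^{k+1}-u^k)\big).\end{cases}\tag{5}$$

Thus, $u^k$ follows a perturbed Euler scheme for $U'=f_c(U)$.

We also need local versions of $F$. For $\sigma\in\{-1,0,1\}^n$, let

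$$F_\sigma(u)=u-C\varphi_\sigma(u),\qquad \varphi_\sigma(u)_i=\begin{cases}\sigma_iu_i,&\sigma_i\ne0,\\|u_i|,&\sigma_i=0.\end{cases}$$

Then $F_0=F$, and $F_\sigma(u)=F(u)$ whenever $\sigma_iu_i\ge0$ for all $i$. On each closed orthant, $F_\sigma$ equals $I-CS$ for some signature matrix $S$. We fix one constant $H$ for which Lemma 1 holds for all these matrices and orthants.

## 4 Convergence analysis

From here to the end of the proof of Theorem 8, we assume (4) and use the norm in (4). The *defect* of a locally Lipschitz curve $U$ is $e=U'-f_c(U)$, which is defined almost everywhere.

**Lemma 4** *The following statements hold for every $c$.*

(i) *The map $I-\tau F_\sigma$ is nonexpansive for $0\le\tau\le h$, and $F_\sigma$ is $(2/h)$-Lipschitz.*

(ii) *If $U,V$ have defects $e,\tilde e$, then for $s\le t$,*

$$\|U(t)-V(t)\|\le\|U(s)-V(s)\|+\int_s^t\|e-\tilde e\|.$$

*If $e=0$, then $\|f_c(U(t))\|$ is nonincreasing.*

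(iii) *If $T>0$ and $\|e\|\le\varepsilon$ on $[t,t+T]$, then for every $z\in\mathbb R^n$,*

$$\|f_c(U(t+T))\|\le\frac{2\|U(t)-z\|}{\sqrt{hT}}+\|f_c(z)\|+\frac{2T}{h}\big(\varepsilon+\|f_c(z)\|\big).\tag{6}$$

(iv) *If the zero set $Z_c$ of $f_c$ is nonempty, there is $\delta_c>0$ such that $\operatorname{dist}(u,Z_c)\le H\|f_c(u)\|$ whenever $\|f_c(u)\|<\delta_c$. For $c=0$, one may take $\delta_0=\infty$.*

*Proof* (i) We have $\varphi_\sigma(u)-\varphi_\sigma(v)=D(u-v)$, where $D$ is a convex combination of signature matrices. By (4) and convexity, $\|(1-\tau)I+\tau CD\|\le1$. The Lipschitz bound follows from $hF_\sigma=I-(I-hF_\sigma)$.

(ii) Let $W=U-V$. By (i), for almost every $t$,

$$\|W(t+\delta)\|\le\|W(t)\|+\delta\|e(t)-\tilde e(t)\|+o(\delta)\qquad(\delta\downarrow0).$$

Integration gives the inequality. For the last assertion, take $V=U(\cdot+\delta)$, divide by $\delta$ and let $\delta\downarrow0$.

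(iii) Let $\tilde f=f_c-f_c(z)$, and let $V'=\tilde f(V)$ with $V(t)=U(t)$. The Euler scheme for $V$ with step $T/m\le h/2$ is the iteration of Lemma 3 with $\Psi=I+h\tilde f$ and $\alpha=T/(mh)$. Here $m\alpha(1-\alpha)\ge T/(2h)$. Letting $m\to\infty$, we obtain

$$\|\tilde f(V(t+T))\|\le2\|U(t)-z\|/\sqrt{hT}.$$

By (ii) applied to $\tilde f$, we have $\|U(t+T)-V(t+T)\|\le T(\varepsilon+\|f_c(z)\|)$. Now use the Lipschitz bound in (i).

(iv) This is the usual error bound for polyhedral maps (Robinson 1981). The image of each closed orthant under $F$ is a closed cone. Let $\delta_c$ be the least distance from $c$ to one of these cones that does not contain $c$, with $\delta_c=\infty$ if there is none. If $\|f_c(u)\|<\delta_c$, then an orthant containing $u$ contains a zero of $f_c$, and Lemma 1 applies. □

The next lemma provides straight trajectories whose velocities, for a given $c$, belong to a set of at most $3^n$ vectors.

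**Lemma 5** *For all $\sigma$ and $c$, there is a vector $g=g(\sigma,c)$ with the following properties.*

(i) *$\|g\|\le\|c-F_\sigma(u)\|$ for every $u$.*

(ii) *If $p_i=0$ whenever $\sigma_i=0$, then there is $q$ such that*

$$\|q-p\|\le2H\|c-F_\sigma(p)\|,\qquad c-F_\sigma(q+tg)=g\quad(t\ge0).$$

*Proof* Apply Lemma 2 to $\Psi(u)=u+h(c-F_\sigma(u))$. This gives $a$ and $g$ with $c-F_\sigma(a+tg)=g$ for $t\ge0$. Since $\Psi$ is nonexpansive,

$$kh\|g\|=\|\Psi^k(a)-a\|\le2\|a-u\|+kh\|c-F_\sigma(u)\|.$$

Dividing by $k$ and letting $k\to\infty$ proves (i).

For $p$ as in (ii), we have $F_\sigma(p+v)=F_\sigma(p)+F_\sigma(v)$ for all $v$. For all large $t$, the points $a-p+tg$ lie in one orthant $\{v:Sv\ge0\}$, and $Sg\ge0$. On this orthant, $F_\sigma$ is a linear map $E$, and for large $t$,

$$E(a-p+tg)=d,\qquad d=c-F_\sigma(p)-g.$$

Hence $Eg=0$. By Lemma 1 with $u=0$, there is $v$ with $Sv\ge0$, $Ev=d$ and $\|v\|\le H\|d\|$. By (i), $\|d\|\le2\|c-F_\sigma(p)\|$. Thus $q=p+v$ satisfies (ii). □

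The following geometric lemma will exclude endless circling.

**Lemma 6** *Let $\gamma:[0,\infty)\to\mathbb R^n$ be bounded and Lipschitz, and let $G\subset\mathbb R^n$ be finite. Suppose that*

(a) *for each $\delta>0$, the function $t\mapsto\|\gamma(t+\delta)-\gamma(t)\|$ is nonincreasing;*

(b) *for each $t$, there is $g(t)\in G$ such that $\gamma(t+s)=\gamma(t)+sg(t)$ for all sufficiently small $s\ge0$.*

*Then $g(t)=0$ for some $t$.*

*Proof* By (a), $\|g(t)\|$ is nonincreasing. Since $G$ is finite, it equals a constant $v$ for $t\ge t_0$. Suppose that $v>0$.

Call an interval $J=[a,a']\subset[t_0,\infty)$ *straight* if $\|\gamma(a')-\gamma(a)\|=v(a'-a)$. Let $G(J)$ be the set of values that $g$ takes on a subset of $J$ of positive measure. We have $\gamma(a')-\gamma(a)=\int_Jg$. By the Hahn–Banach theorem, $J$ is therefore straight if and only if some linear functional of norm one equals $v$ on all of $G(J)$. Thus, straightness depends only on $G(J)$.

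Take any $t_1>t_0$, and choose $t_2>t_1$ such that $\gamma$ is affine on $[t_1,t_2]$. This interval is straight. By continuity, there is a least $a\in[t_0,t_1]$ for which $[a,t_2]$ is straight.

Assume that $a>t_0$, and take $0<\delta<\min\{a-t_0,\,t_2-t_1\}$. By (a), the interval $[a-\delta,t_2-\delta]$ is straight. Moreover,

$$G([a-\delta,t_2-\delta])=G([a-\delta,t_2]),$$

because the velocity on $[t_2-\delta,t_2]$ already occurs on $[t_1,t_2-\delta]$. Hence $[a-\delta,t_2]$ is straight, contrary to the choice of $a$.

Therefore $a=t_0$, and $\|\gamma(t_2)-\gamma(t_0)\|=v(t_2-t_0)$ for arbitrarily large $t_2$. This contradicts boundedness. □

We can now prove the key estimate. Its constant depends neither on $c$ nor on the distance from the solution set.

**Lemma 7** *There is $\varepsilon_0>0$ with the following property. Let $f_c$ have a zero, and let $U$ be a locally Lipschitz curve on $[0,\infty)$ with $\|f_c(U)\|\le2$ and $\|e\|\le\varepsilon_0$. Then*

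$$\limsup_{t\to\infty}\|f_c(U(t))\|\le\tfrac12.$$

*Proof* Otherwise, there are maps $f_m=f_{c_m}$, each with a zero, and curves $U_m$ with defects $e_m$, such that

$$\|f_m(U_m)\|\le2,\qquad\|e_m\|\le1/m,\qquad\limsup_{t\to\infty}\|f_m(U_m(t))\|>\tfrac12.\tag{7}$$

Passing to a subsequence, we may assume that, for each $\sigma$, the vectors $g(\sigma,c_m)$ either converge or tend to infinity in norm. Let $G$ be the set of finite limits. Let $\eta_m$ be the maximum of $\|g(\sigma,c_m)\|$ over those $\sigma$ for which the limit is zero. By Lemma 5(i), $\sigma=0$ is one of them. Clearly $\eta_m\to0$. Put

$$E_m=\{z:\|f_m(z)\|\le\eta_m\},\qquad d_m(t)=\operatorname{dist}(U_m(t),E_m).$$

The set $E_m$ is closed and nonempty. By Lemma 4(ii), a solution of $V'=f_m(V)$ that starts in $E_m$ stays there. Comparison with such a solution gives

$$d_m(t)\le d_m(s)+(t-s)/m,\qquad s\le t.\tag{8}$$

*Claim.* There is $\Lambda\ge1$ such that, if $m\ge\Lambda$ and $L=d_m(s)\ge\Lambda$, then $d_m(s')\le L/2$ for some $s'\in[s,s+\Lambda L]$.

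Suppose that the claim is false. Then, for each $j\ge1$, there are $m_j\ge j$ and $s_j$ such that $L_j=d_{m_j}(s_j)\ge j$ and

$$d_{m_j}(s_j+L_jt)>L_j/2,\qquad0\le t\le j.\tag{9}$$

The curves

$$\gamma_j(t)=\frac{U_{m_j}(s_j+L_jt)-U_{m_j}(s_j)}{L_j}$$

are 3-Lipschitz and start at zero. Along a subsequence, $\gamma_j\to\gamma$ locally uniformly and $U_{m_j}(s_j)/L_j\to\xi\in[-\infty,\infty]^n$. We check that $\gamma$ satisfies the assumptions of Lemma 6.

Compare $U_{m_j}$ with the constant curve at a point of $E_{m_j}$ nearest to $U_{m_j}(s_j)$. Lemma 4(ii) gives $\|\gamma_j(t)\|\le2+t(\eta_{m_j}+1/m_j)$, so $\|\gamma\|\le2$. Comparison of $U_{m_j}$ with its time shift gives, for $t\le t'$,

$$\|\gamma_j(t'+\delta)-\gamma_j(t')\|\le\|\gamma_j(t+\delta)-\gamma_j(t)\|+2(t'-t)/m_j.$$

Hence (a) holds.

To verify (b), fix $t$. Let $\sigma$ be the sign vector of $\xi+\gamma(t)$, and put $a_j=U_{m_j}(s_j+L_jt)$. Since $a_j/L_j\to\xi+\gamma(t)$, there is $r>0$ such that, for large $j$, $F=F_\sigma$ on the ball of radius $rL_j$ about $a_j$. In particular, $\|c_{m_j}-F_\sigma(a_j)\|\le2$. By Lemma 5(i), the vectors $g_j=g(\sigma,c_{m_j})$ satisfy $\|g_j\|\le2$, so they converge to some $g\in G$.

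Let $p_j$ be obtained from $a_j$ by setting the components with $\sigma_i=0$ to zero. Then $\|p_j-a_j\|=o(L_j)$, and hence $\|c_{m_j}-F_\sigma(p_j)\|=o(L_j)$. Lemma 5(ii) yields points $q_j$ with

$$\|q_j-a_j\|=o(L_j),\qquad c_{m_j}-F_\sigma(q_j+sg_j)=g_j\quad(s\ge0).$$

For large $j$ and $0\le s\le rL_j/4$, the point $q_j+sg_j$ lies in the ball above. On this interval, $s\mapsto q_j+sg_j$ therefore solves $V'=f_{m_j}(V)$. By Lemma 4(ii),

$$\|\gamma_j(t+s)-\gamma_j(t)-sg_j\|\le\frac{2\|q_j-a_j\|}{L_j}+\frac{s}{m_j},\qquad0\le s\le r/4.$$

The right-hand side tends to zero, which proves (b).

By Lemma 6, there is $t$ for which $g=0$. For this $t$ and large $j$, we have $\|f_{m_j}(q_j)\|=\|g_j\|\le\eta_{m_j}$, so $q_j\in E_{m_j}$. Thus $d_{m_j}(s_j+L_jt)=o(L_j)$. This contradicts (9) and proves the claim.

Now let $m\ge\Lambda$. Repeated use of the claim gives a time $s_0$ with $d_m(s_0)\le\Lambda$. We show that $d_m(t)\le2\Lambda$ for all $t\ge s_0$. If $d_m(t)>2\Lambda$, let $s$ be the last time in $[s_0,t]$ with $d_m(s)=\Lambda$. Since $d_m\ge\Lambda$ on $[s,t]$, the claim implies $t<s+\Lambda^2$. Then (8) gives $d_m(t)\le\Lambda+\Lambda^2/m\le2\Lambda$, a contradiction.

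Finally, choose $T$ with $4\Lambda/\sqrt{hT}=1/4$, and apply (6) with a point $z\in E_m$ nearest to $U_m(t)$. We obtain

$$\limsup_{t\to\infty}\|f_m(U_m(t))\|\le\frac14+\eta_m+\frac{2T}{h}\Big(\frac1m+\eta_m\Big).$$

For large $m$, this contradicts (7). □

**Theorem 8** *Suppose that $\rho(Q^{-1}R)<1$ and that (4) holds. Then there are $\tau^*\in(0,1)$ and $\lambda>0$, depending only on $Q$, $R$ and $B$, with the following property. Let the AVEs (1) be solvable, and let $\tau_k>0$ satisfy*

$$\sum_{k=0}^\infty\tau_k=\infty,\qquad\tau_k\le\tau^*\ \text{ for all large }k.$$

*For all $x^0,y^0$, there are a solution $x^*$ of (1) and a constant $K$ such that the iterates (3) satisfy*

$$\|x^k-x^*\|+\big\|y^k-|x^*|\big\|\le K\exp\Big(-\lambda\sum_{j<k}\tau_j\Big).$$

*In particular, the RMS method converges R-linearly for every constant $\tau\in(0,\tau^*]$.*

*Proof* After discarding finitely many steps, we may assume that $\tau_k\le\tau^*<1$ for all $k$. Write $f=f_c$ and $t_k=\sum_{j<k}\tau_j$. Below, $K$ denotes constants that may depend on the iterative sequence, whereas $K_0$ and $K_1$ depend only on the matrices.

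Choose a norm $\|\cdot\|_M$ with $\theta=\|M\|_M<1$, and fix $\theta_1\in(\theta,1)$. Put $\omega_k=\|w^k\|_M$ and $r_k=\|f(u^k)\|$. By (5) and the equivalence of norms, there is $K_0$ such that

$$\|e^k\|\le K_0\omega_k,\qquad\omega_{k+1}\le\theta\omega_k+K_0\tau_k(r_k+K_0\omega_k).$$

Let $U$ be the piecewise linear curve with $U(t_k)=u^k$. On $[t_k,t_{k+1})$, its defect is $e(t)=e^k+f(u^k)-f(U(t))$, so

$$\|e(t)\|\le K_0\omega_k+\frac{2\tau^*}{h}(r_k+K_0\omega_k).$$

We require that $(\theta+K_0^2\tau^*)\exp(\tau^*)\le\theta_1$. Then, for $0\le\beta\le1/2$,

$$\exp(\beta t_{k+1})\,\omega_{k+1}\le\theta_1\exp(\beta t_k)\,\omega_k+2K_0\tau^*\exp(\beta t_k)\,r_k.$$

Define

$$\Phi_\beta(t)=\max_{0\le s\le t}\exp(\beta s)\|f(U(s))\|,\qquad v=\limsup_{t\to\infty}\|f(U(t))\|.$$

Summing the last recursion, we find a constant $K_1$, independent of $\beta$ and $\tau^*$, such that

$$\max\{\exp(\beta t_k)\omega_k,\ \exp(\beta t)\|e(t)\|\}\le K_1\big(\omega_0+\tau^*\Phi_\beta(t)\big),\qquad t_k\le t<t_{k+1}.\tag{10}$$

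Taking upper limits in the recursion with $\beta=0$, and enlarging $K_1$ if necessary, we also get

$$\limsup_{t\to\infty}\|e(t)\|\le K_1\tau^*v.\tag{11}$$

Now fix $T$ by $2H/\sqrt{hT}=1/4$, and let $\lambda=\min\{1/2,(\ln2)/T\}$. We require further that

$$\frac{2T}{h}K_1\tau^*\le\frac18,\qquad2K_1\tau^*\le\varepsilon_0.$$

None of these choices involves $b$, $x^0$ or $y^0$.

*Step 1: the residual is bounded.* Let $t\ge T$. By Lemma 4(iv) for $c=0$, there is $z$ with $F(z)=0$ and

$$\|U(t-T)-z\|\le H\big(\|f(U(t-T))\|+\|c\|\big).$$

Since $f(z)=c$, it follows from (6) and (10) that $\|f(U(t))\|\le\frac38\Phi_0(t)+K$. Hence $\Phi_0(t)\le\Phi_0(T)+\frac38\Phi_0(t)+K$, and so $v<\infty$.

*Step 2: the residual tends to zero.* Suppose that $v>0$. By (11), for all large $t$, we have $\|f(U(t))\|\le2v$ and $\|e(t)\|\le\varepsilon_0v$. Since $F$ is positively homogeneous, a tail of the curve $U/v$ satisfies the assumptions of Lemma 7 with $c/v$ in place of $c$. This gives $1\le1/2$, which is impossible. Thus $v=0$.

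*Step 3: the rate.* For large $t$, Lemma 4(iv) gives a zero $z$ of $f$ with $\|U(t-T)-z\|\le H\|f(U(t-T))\|$. By (6), (10) and $\exp(\lambda T)\le2$,

$$\exp(\lambda t)\|f(U(t))\|\le2\Big(\frac14+\frac18\Big)\Phi_\lambda(t)+K.$$

Hence $\Phi_\lambda$ is bounded. By (10), $\|U'(t)\|\le K\exp(-\lambda t)$ and $\omega_k\le K\exp(-\lambda t_k)$. Therefore $U(t)$ converges to a zero $x^*$ of $f$, and $x^{k+1}=u^k+w^k$ satisfies $\|x^{k+1}-x^*\|\le K\exp(-\lambda t_k)$.

Finally, put $a_k=\exp(\lambda t_k)\|y^k-|x^*|\|$. The second equation in (3) gives

$$a_{k+1}\le(1-\tau_k)\exp(\tau_k/2)\,a_k+K\tau_k\le(1-\tau_k/4)a_k+K\tau_k.$$

Thus $a_k\le\max\{a_0,4K\}$ for all $k$. □

Taking $h=1$ in (4), we obtain a condition that is easy to check.

**Corollary 9** *Let $\rho(Q^{-1}R)<1$, and let $\|A^{-1}B\|\le1$ in some absolute norm, for example the $1$-, $2$- or $\infty$-norm. Then Theorem 8 applies. In particular, with $\tau_k=(k+1)^{-1/2}$, the iteration (3) converges to a solution whenever (1) is solvable, with error $O(\exp(-2\lambda\sqrt k))$.*

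This choice of $\tau_k$ needs no knowledge of $\tau^*$. For nonnegative $A^{-1}B$, the hypothesis (4) cannot be weakened.

**Corollary 10** *Let $A$ be nonsingular and $A^{-1}B\ge0$. The following statements are equivalent.*

(i) *Condition (4) holds.*

(ii) *For every convergent splitting, there is $\tau^*>0$ such that the RMS method converges for all $\tau\in(0,\tau^*]$, all solvable right-hand sides and all initial vectors.*

*Proof* Theorem 8 shows that (i) implies (ii). Conversely, take $Q=A$, $b=0$ and $\tau\le\min\{1,\tau^*\}$. For $y^0\ge0$, we have $y^k=P^ky^0$ with $P=(1-\tau)I+\tau C\ge0$. By (ii), the powers of $P$ are bounded. Hence $\|v\|=\sup_{k\ge0}\|P^k|v|\|_\infty$ is a norm. Since $|((1-\tau)I+\tau CS)v|\le P|v|$, condition (4) holds in this norm with $h=\tau$. □

**Corollary 11** *Suppose that $z^\top Wz\ge0$ for all $z$ and that the LCP*

$$z\ge0,\qquad Wz+b\ge0,\qquad z^\top(Wz+b)=0$$

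*is solvable. Let $A=W+I$ and $B=W-I$, and take any convergent splitting of $A$. Then, for $0<\tau\le\tau^*$ with $\tau^*$ independent of $b$, the vectors $|x^k|-x^k$ converge R-linearly to a solution of the LCP.*

*Proof* The AVEs (1) read $|x|+x=W(|x|-x)+b$, so they are equivalent to the LCP through $z=|x|-x$. The matrices $A$ and $B$ commute, and $\|Bv\|_2^2=\|Av\|_2^2-4v^\top Wv$. Hence $\|A^{-1}B\|_2\le1$, and Corollary 9 applies. □

For symmetric $W$, every SOR splitting of $A$ with parameter in $(0,2)$ is convergent (Young 1971). Corollary 11 therefore covers the relaxed-based SOR method of Song and Song.

We next give an explicit interval for $\tau$. For a convergent splitting and complex $\zeta$, let

$$\psi(\zeta)=\|(\zeta Q-R)^{-1}B\|_2,\qquad\kappa=\sup_{|\zeta|=1,\ \zeta\ne1}\frac{\psi(\zeta)^2-1}{|\zeta-1|^2}.\tag{12}$$

Taking $\zeta=-1$ shows that $\kappa>-1/4$. Since $\psi$ is continuous on the unit circle and $\psi(1)=\|A^{-1}B\|_2$, the number $\kappa$ is finite if $\|A^{-1}B\|_2<1$. The proof below adapts the classical small-gain argument (see Megretski and Rantzer 1997).

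**Theorem 12** *Suppose that $\rho(Q^{-1}R)<1$ and $\kappa<\infty$. If the AVEs (1) are solvable and*

$$0<\tau<\hat\tau:=\frac{2}{1+\sqrt{1+4\kappa}},$$

*then the RMS method converges R-linearly to a solution for all initial vectors. If $\mu+\nu\le1$, these matrix assumptions hold and*

$$\hat\tau\ge\frac{2(1-\mu)}{1-\mu+\nu}.$$

*For $\mu+\nu<1$, this inequality is strict unless $\|(Q+R)^{-1}B\|_2=\nu/(1-\mu)$.*

*Proof* In this proof, all norms are Euclidean. Finiteness of $\kappa$ gives $\|C\|_2\le1$, so (4) holds. The condition on $\tau$ gives $\tau<2$ and $1-\tau-\kappa\tau^2>0$.

Fix a solution $x^*$ and an integer $m\ge1$. Let $p^k=|x^{k+1}|-|x^*|$ for $k<m$ and $p^k=0$ for $k\ge m$. Starting from $\xi^0=x^0-x^*$ and $\eta^0=y^0-|x^*|$, define

$$\xi^{k+1}=M\xi^k+N\eta^k,\qquad\eta^{k+1}=(1-\tau)\eta^k+\tau p^k.$$

These sequences decay geometrically, and they equal the errors of the RMS method for $k\le m$. Hence $\|p^k\|\le\|\xi^{k+1}\|$ for all $k$. Put

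$$Y=\sum_{k\ge0}\|\eta^k\|^2,\qquad\Delta^2=\sum_{k\ge0}\|\eta^{k+1}-\eta^k\|^2,\qquad d=\|\xi^0\|+\|\eta^0\|.$$

Summing the identity

$$\tau^2\|p^k\|^2=\tau\|\eta^{k+1}\|^2-\tau(1-\tau)\|\eta^k\|^2+(1-\tau)\|\eta^{k+1}-\eta^k\|^2$$

gives

$$\tau^2Y-\tau\|\eta^0\|^2+(1-\tau)\Delta^2\le\tau^2\sum_{k\ge0}\|\xi^{k+1}\|^2.\tag{13}$$

Write $\xi^{k+1}=M^{k+1}\xi^0+\chi^k$ with $\chi^k=\sum_{j\le k}M^{k-j}N\eta^j$. The transfer function of this convolution is $\zeta(\zeta Q-R)^{-1}B$. By Parseval's identity and $\psi(\zeta)^2\le1+\kappa|\zeta-1|^2$,

$$\sum_{k\ge0}\|\chi^k\|^2\le Y+\kappa\big(\|\eta^0\|^2+\Delta^2\big).$$

Let $K$ denote constants that depend only on $Q,R,B$ and $\tau$. We have $\|\chi^k\|\le K(d+\sqrt k\,\Delta)$, and $\|M^k\|$ decays geometrically. Thus

$$\sum_{k\ge0}\|\xi^{k+1}\|^2\le Y+\kappa\Delta^2+K(d^2+d\Delta).$$

Together with (13), this gives $(1-\tau-\kappa\tau^2)\Delta^2\le K(d^2+d\Delta)$, so $\Delta\le Kd$. Letting $m\to\infty$, we get $\sum_k\|y^{k+1}-y^k\|^2\le Kd^2$. The same bound holds for the differences of $x^k$, because $\|x^1-x^0\|\le Kd$ and

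$$x^{k+2}-x^{k+1}=M(x^{k+1}-x^k)+N(y^{k+1}-y^k).$$

Let $s_k=\|x^{k+1}-x^k\|^2+\|y^{k+1}-y^k\|^2$ and $a_k=\sum_{j\ge k}s_j$. Restarting the argument at step $k$ shows that, for every solution $x^*$,

$$a_k\le K\big(\|x^k-x^*\|+\|y^k-|x^*|\|\big)^2.$$

By (3), both $\|y^k-|x^k|\|$ and $\|f_c(x^k)\|$ are at most $K\sqrt{s_k}$, which tends to zero. Lemma 4(iv) now gives $a_k\le Ks_k=K(a_k-a_{k+1})$ for large $k$. Hence $a_k$ decays geometrically, and the iterates converge R-linearly. By (3), the limit of $x^k$ solves (1).

If $\mu+\nu\le1$, then $\psi\le q:=\nu/(1-\mu)\le1$ on the unit circle. Hence $\kappa\le(q^2-1)/4$, that is, $\hat\tau\ge2/(1+q)$. If $q<1$, the supremum in (12) is attained, and it can equal $(q^2-1)/4$ only if $\psi(-1)=q$. □

## 5 Examples

The examples in this section are treated analytically, with constant $\tau$. Suppose that a solution $x^*$ has no zero component, and let $S=\operatorname{diag}(\operatorname{sign}x^*)$. Near $(x^*,|x^*|)$, the iteration map is affine, and the eigenvalues of its linear part are the roots of

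$$\det\big[(\zeta-1+\tau)(\zeta Q-R)-\tau\zeta BS\big]=0.\tag{14}$$

Assume in addition that $x^*$ is the only solution, $R$ is nonsingular, $\tau\ne1$, and (14) has a root of modulus greater than one. Then the method fails to converge for almost all initial vectors. Indeed, the iteration map is a bi-Lipschitz bijection, and each convergent sequence eventually lies in a fixed proper affine subspace.

**Example 1** Consider the LCP in Example 2 of Song and Song (2023). Its matrix is $W=8I-J$, where $J$ is the adjacency matrix of the $m\times m$ grid and $m\ge2$. The extreme eigenvalues of $J$ are $\pm s_0$, with $s_0=4\cos(\pi/(m+1))\in[2,4)$. Thus $A=9I-J$ and $B=7I-J$.

For the Jacobi splitting $Q=9I$, $R=J$, we have $\mu+\nu=(7+2s_0)/9>1$. Hence (2) admits no value of $\tau$. On the other hand,

$$\psi(\zeta)^2=\max_{s}\frac{(7-s)^2}{(9-s)^2+9s|\zeta-1|^2},$$

where $s$ runs over the eigenvalues of $J$. This is a convex function of $|\zeta-1|^2\in[0,4]$. It is less than one at $0$ and equals $q_0^2$ at $4$, where $q_0=(7+s_0)/(9-s_0)$. Therefore $\kappa=(q_0^2-1)/4$, and Theorem 12 gives convergence for

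$$0<\tau<\hat\tau=(9-s_0)/8.$$

In particular, $0<\tau\le5/8$ is admissible on every grid.

The interval cannot be extended. The solution in that example is $x^*=(-0.6,\ldots,-0.6)^\top$, so $S=-I$. For $\tau=\hat\tau$, the number $\zeta=-1$ is a root of (14), and the iteration has orbits of period two.

**Example 2** Identify $\mathbb R^2$ with $\mathbb C$, and let $A,B,Q,R$ be multiplication by

$$A=1,\qquad B=\exp(\mathrm i\vartheta),\qquad Q=(1-\mathrm i/2)^{-1},\qquad R=(\mathrm i/2)Q,$$

with $0<\vartheta<\pi$. The absolute value is still taken on the two real components. For all $\vartheta$, we have $\mu=1/2$, $\nu=\sqrt5/2$ and $\|A^{-1}B\|_2=1$. Since $\psi(\exp(\mathrm is))^2\ge5/(5-4\sin s)$, we have $\kappa=\infty$. Thus Theorem 8 applies, whereas Theorem 12 does not.

Choose $b$ so that $x^*=(1,1)^\top$ is a solution. It is isolated because $I-B$ is nonsingular. It is then unique, because the fixed points of a Euclidean nonexpansive map form a convex set. The roots of (14) include those of

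$$(\zeta-1+\tau)(\zeta-\mathrm i/2)-\tau\zeta(1-\mathrm i/2)\exp(\mathrm i\vartheta)=0.$$

At $\vartheta=0$, this equation has the simple root $\zeta=1$, and along this root

$$\operatorname{Re}\frac{d\zeta}{d\vartheta}\Big|_{\vartheta=0}=\frac{2\tau^2}{4+(1-\tau)^2}>0.$$

For each fixed $\tau\in(0,1)$, the method therefore fails when $\vartheta$ is small enough. Consequently, $\tau^*$ has no positive lower bound in terms of $n$, $\mu$, $\nu$ and $\|A^{-1}B\|_2$ alone.

**Example 3** Both bounds in Corollary 9 are sharp, already for $n=1$. First, let $A=1$, $B=1/2$, $b=-1$ and $Q=-R=1/2$, so that $\rho(Q^{-1}R)=1$. Then $x^*=-2/3$, and (14) becomes $(\zeta-1+\tau)(\zeta+1)+\tau\zeta=0$. This equation has a root less than $-1$, so the method fails for every $\tau\in(0,1)$.

Second, let $A=Q=1$, $b=0$ and $B>1$. For $y^0>0$, the sequence $y^k=(1-\tau+\tau B)^ky^0$ diverges for every $\tau>0$.

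**Example 4** Condition (4) is strictly weaker than the norm condition in Corollary 9. Let

$$A=I,\qquad B=\frac23\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix}.$$

Then $\rho(A^{-1}B)=2/\sqrt3>1$, so $\|A^{-1}B\|>1$ in every norm. However, for each signature matrix $S$, the symmetric part of $BS$ has spectral norm $0$ or $2\sqrt2/3$. Hence

$$\|(1-h)I+hBS\|_2^2\le1-2h\big(1-2\sqrt2/3\big)+h^2\|I-BS\|_2^2,$$

and (4) holds for small $h$.

## 6 Conclusions

For sufficiently small relaxation parameters, the condition $\mu+\nu<1$ for the RMS method can be replaced by two separate requirements: the splitting is convergent, and the AVEs are nonexpansive in the sense of (4). The method then converges R-linearly whenever a solution exists, with a threshold that is independent of the right-hand side and of the initial vectors. When the quantity $\kappa$ in (12) is finite, Theorem 12 gives an explicit parameter interval that contains the one of Song and Song.

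The threshold in Theorem 8 comes from a compactness argument. Finding a computable bound for it when $\kappa=\infty$ remains open. Example 2 shows that such a bound must use more information than the dimension and the norms $\mu$, $\nu$ and $\|A^{-1}B\|_2$.

## References

Baillon J-B, Bruck RE (1996) The rate of asymptotic regularity is $O(1/\sqrt n)$. Lect Notes Pure Appl Math 178:51–81

Bredies K, Sun H (2015) Preconditioned Douglas–Rachford splitting methods for convex-concave saddle-point problems. SIAM J Numer Anal 53:421–444

Chen C, Yu D, Han D (2023) Exact and inexact Douglas–Rachford splitting methods for solving large-scale sparse absolute value equations. IMA J Numer Anal 43:1036–1060

Cominetti R, Soto JA, Vaisman J (2014) On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. Israel J Math 199:757–772

Dai JG (1995) On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. Ann Appl Probab 5:49–77

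Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. J Res Natl Bur Stand 49:263–265

Hong M, Luo Z-Q (2017) On the linear convergence of the alternating direction method of multipliers. Math Program 162:165–199

Ke Y-F (2020) The new iteration algorithm for absolute value equation. Appl Math Lett 99:105990

Ke Y-F, Ma C-F (2017) SOR-like iteration method for solving absolute value equations. Appl Math Comput 311:195–202

Kohlberg E (1980) Invariant half-lines of nonexpansive piecewise-linear transformations. Math Oper Res 5:366–372

Li X, Chen C (2023) A generalization of the Newton-based matrix splitting iteration method for generalized absolute value equations. arXiv:2309.09520

Li X, Chen C, Han D (2023) A generalization of the relaxation-based matrix splitting iterative method for solving the system of generalized absolute value equations. arXiv:2312.10891

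Mangasarian OL, Meyer RR (2006) Absolute value equations. Linear Algebra Appl 419:359–367

Megretski A, Rantzer A (1997) System analysis via integral quadratic constraints. IEEE Trans Autom Control 42:819–830

Robinson SM (1981) Some continuity properties of polyhedral multifunctions. Math Program Stud 14:206–214

Rohn J (2004) A theorem of the alternatives for the equation $Ax+B|x|=b$. Linear Multilinear Algebra 52:421–426

Sharifnassab A, Tsitsiklis JN, Golestani SJ (2018) Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems. arXiv:1807.08139

Song J, Song Y (2023) Relaxed-based matrix splitting methods for solving absolute value equations. Comput Appl Math 42:19

Young DM (1971) Iterative solution of large linear systems. Academic Press, New York

Zhou H-Y, Wu S-L, Li C-X (2021) Newton-based matrix splitting method for generalized absolute value equation. J Comput Appl Math 394:113578
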